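# Sharp worst-case rates of sample average approximation for random convex sets under non-iid sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the polynomial bound of Jiang, Chen and Yang for the sample average approximation (SAA) of random set-valued mappings under non-iid sampling can be improved. Let the mapping have compact convex values in $\mathbb R^m$, $m\ge2$, and be Hölder of order $\gamma\le1$ on $[0,1]^n$, with size and modulus bounded in $L^p$, $p\ge2$. Suppose that all scalar sample means obey the $p$th moment inequality of iid sampling, up to a suitable constant. For small $\epsilon$ and large enough $N$, the worst-case probability of a uniform Hausdorff error $\epsilon$ has order $N^{-p/2}\epsilon^{-s}$, where
$$s=\max\Big\{p,\ \frac n\gamma+\frac{m-1}2,\ \frac12\Big(p+\frac n\gamma+m-2\Big)\Big\}.$$
If the maximum is attained more than once, this holds up to a logarithmic factor, which we determine for a single random set. In particular, the worst-case rate in the Artstein–Vitale law for pairwise independent, square integrable random convex sets is $N^{-1/2}$ for $m=2,3$, $N^{-1/2}\ln N$ for $m=4$, and $N^{-2/m}$ for $m\ge5$. Three-wise independence gives no improvement.

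**Keywords:** SAA, random convex sets, lower bounds, non-iid sampling, pairwise independence, heavy tailed distributions

## 1 Introduction

Expectations of random convex sets enter stochastic optimization through subdifferentials and generalized equations and, by duality, through convex recourse functions. SAA replaces such an expectation by a Minkowski average of $N$ samples. For dependent samples, a moment bound on scalar sample means is often all that is known. We ask what such a bound implies for sets.

On the qualitative side, the law of large numbers for random sets is due to Artstein and Vitale [2]. Shapiro and Xu [3] gave a uniform version, and Tian and Royset [4] recently showed its limits for subdifferentials. Pairwise independence suffices for the scalar strong law [5], and laws for uncorrelated random sets are proved in [6].

On the quantitative side, iid square integrable random sets converge at the rate $N^{-1/2}$ in every dimension [7]. Exponential bounds under light tails appear in [8], and finite-sample SAA bounds for heavy tailed iid data in [9]. Jiang, Chen and Yang [1] treat heavy tails and dependence together. When the scalar errors have $p$th moments of order $1/\beta(N)$, their Theorem 4.5 bounds the probability of a uniform Hausdorff error $\epsilon$ by
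$$\frac{L(\epsilon)}{\beta(N)\,\epsilon^p}\tag{1}$$
for large $N$. The factor $L(\epsilon)$ comes from a net and is left unspecified, although it decides the sample size.

Put $\nu=n/\gamma$ and $d=m-1$. The best bounds we know of for $L(\epsilon)\epsilon^{-p}$ come from two standard methods. Chaining under a moment condition [10, Chapter 11], the usual tool for dependent data [11, 12], gives $\epsilon^{-\max\{p,\nu+d\}}$, with a logarithm in case of equality. A union bound based on Dudley's approximation of convex bodies [13] gives $\epsilon^{-p-\nu-d/2}$. We show that neither is sharp when $\nu+d>p$. Our contributions are the following.

- We prove the upper bound with exponent $s=\max\{p,\ \nu+d/2,\ (p-1+\nu+d)/2\}$, assuming that the moment inequality holds for all functions in $L^p$ (Theorem 3.2).
- We prove a lower bound that matches it up to constants (Theorem 4.3). A logarithmic gap remains only when $n\ge1$ and the maximum is attained more than once.
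- For $p=2$ the lower bound holds with exactly three-wise independent samples (Theorem 4.5). For a single random set in dimension $m\ge5$, one fixed random segment and one stationary pairwise independent sequence attain the rate $N^{-2/m}$ for all large $N$ (Theorem 4.7).

The third exponent is the main new feature. It comes from the kinks of support functions and is not predicted by counting net points. The fact that a kink rarely falls in a given small cell also underlies the approximation of zonoids by well-chosen segments [14, 15]. Here the sets are arbitrary and the sample cannot be chosen. Theorem 4.7 uses Marsaglia's observation that arithmetic sequences lie near few hyperplanes [16], which is also behind the discrepancy lower bound in [17].

Section 2 gives the assumptions and two geometric lemmas. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies them to optimal values, and Section 6 concludes.

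We write $\mathcal B$ for the closed Euclidean unit ball, $\|K\|=\sup_{v\in K}\|v\|$ and $\sigma(u,K)=\sup_{v\in K}u^\top v$. The Hausdorff distance between compact convex sets is $\mathbb H(K,K')=\max_{u\in\mathcal B}|\sigma(u,K)-\sigma(u,K')|$. Matrices carry the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm. A random sign is uniform on $\{-1,1\}$. The positive constants $c,C,\epsilon_0$ depend only on $m,n,\gamma,p$, and $\asymp$ means equality up to such constants.

## 2 Preliminaries from convex geometry

Fix $m\ge2$, $n\ge0$, $\gamma\in(0,1]$ and $p\ge2$. Let $\mathcal X=[0,1]^n$. For $n=0$ this is one point, and we are dealing with a single random set. Let $\xi$ have law $P$ on $\Xi$.

**Assumption 1.** The mapping $\Phi:\mathcal X\times\Xi\rightrightarrows\mathbb R^m$ is measurable in $\xi$ and has nonempty compact convex values. For some $\kappa$ with $\mathbb E[\kappa(\xi)^p]\le1$,
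$$\|\Phi(x,\xi)\|\le\kappa(\xi),\qquad \mathbb H(\Phi(x,\xi),\Phi(x',\xi))\le\kappa(\xi)\|x-x'\|^\gamma .$$

For samples $\xi^1,\dots,\xi^N$, put $Z_N(g)=\frac1N\sum_i g(\xi^i)-\mathbb E[g(\xi)]$.

**Assumption 2.** Each $\xi^i$ has law $P$, and for some $\beta=\beta(N)>0$,
$$\mathbb E|Z_N(g)|^p\le\beta^{-1}\,\mathbb E|g(\xi)|^p\qquad\text{for all }g\in L^p(P).$$

By the Marcinkiewicz–Zygmund inequality, iid samples satisfy Assumption 2 with $\beta=N^{p/2}/B_p$, where $B_p\ge1$ depends only on $p$. So do $p$-wise independent samples when $p$ is an even integer. For $p=2$, pairwise independent samples satisfy it with $\beta=N$, and scrambled nets with $\beta$ proportional to $N$ (see [18]). Assumption 2 implies [1, Assumption 1] with $\alpha(t)=t_+^p$. It is stronger because it is required for all $g$.

The Aumann expectation commutes with support functions, so the uniform error is
$$\Delta_N:=\sup_{x\in\mathcal X}\mathbb H\Big(\frac1N\sum_{i=1}^N\Phi(x,\xi^i),\ \mathbb E[\Phi(x,\xi)]\Big)=\sup_{x\in\mathcal X,\,u\in\mathcal B}\big|Z_N\big(\sigma(u,\Phi(x,\cdot))\big)\big| .$$
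With $\nu=n/\gamma$ and $d=m-1$, define
$$s_1=p,\qquad s_2=\nu+\frac d2,\qquad s_3=\frac{p-1+\nu+d}2,\qquad s=\max\{s_1,s_2,s_3\},$$
$$\Lambda(\epsilon)=\begin{cases}\epsilon^{-p}\ln^p(1/\epsilon),& n=0\text{ and }d=p+1,\\ \epsilon^{-s},&\text{otherwise.}\end{cases}$$
We call the parameters *exceptional* if $n\ge1$ and at least two of the $s_i$ equal $s$.

A *support pair* of a compact convex set $K$ is a pair $(u,v)$ with $\|u\|=1$, $v\in K$ and $u^\top v=\sigma(u,K)$. The first lemma is the device of [13].

**Lemma 2.1.** *Let $K\subseteq2\mathcal B$ be nonempty, compact and convex. Tile $\mathbb R^m$ by a grid of half-open cubes of diameter $h\le1$, and classify the support pairs $(u,v)$ by the cube containing $u+v$. There are at most $Ch^{-d}$ classes, and two pairs in one class satisfy*
$$\|u-u'\|\le h,\qquad 0\le u^\top(v-v')\le h^2.\tag{2}$$

*Proof.* The point $u+v$ lies on the boundary of $K+\mathcal B$. Its cube therefore lies in $K+(1+h)\mathcal B$ and misses the interior of $K+(1-h)\mathcal B$. This shell has volume at most $Ch$ by Steiner's formula, which gives the count.

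Since $u^\top(v-v')\ge0\ge u'^\top(v-v')$, we have $0\le u^\top(v-v')\le(u-u')^\top(v-v')$. Expanding $\|(u-u')+(v-v')\|^2\le h^2$ gives (2). □

The next lemma shows that a few directions, chosen from $K$ alone, nearly determine the distance from $K$ to every other convex set. We will need the multiplicative loss to be close to one.

**Lemma 2.2.** *Let $K$ be as in Lemma 2.1 and let $0<h^2\le\eta\le1/4$. There is a set $\mathcal U\subset\mathcal B$ with $|\mathcal U|\le C\eta^{-m}h^{-d}$ such that every nonempty compact convex $K'$ satisfies*
$$(1-2\eta)\,\mathbb H(K,K')\le\max_{u\in\mathcal U}|\sigma(u,K')-\sigma(u,K)|+h^2 .$$

*Proof.* For each class in Lemma 2.1, fix a pair $(u_0,v_0)$ in it and let $Q$ be the closed convex hull of its directions. By (2) and convexity,
$$0\le\sigma(u,K)-u^\top v_0\le h^2\qquad(u\in Q).\tag{3}$$
By John's theorem, the affine hull of $Q$ has affine coordinates in which $Q$ lies between the balls of radii $1$ and $m$ about the origin. In these coordinates take an $\eta$-net of $Q$ with at most $(3m/\eta)^m$ points. For every $u\in Q$ the net has a point within $\eta$ of $(1-\eta)u$, hence a point of the form $(1-\eta)u+\eta u'$ with $u'\in Q$. This property does not depend on the coordinates. Let $\mathcal U$ consist of all these nets and all the directions $u_0$.

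Write $r=\mathbb H(K,K')$ and $D=\sigma(\cdot,K')-\sigma(\cdot,K)$, and assume $r>0$.

Suppose first that some point of $K'$ has distance $r$ from $K$. It equals $v+ru$ for a support pair $(u,v)$ of $K$. With $(u_0,v_0)$ the fixed pair of its class, (2) gives
$$D(u_0)\ge r\,u_0^\top u-u_0^\top(v_0-v)\ge(1-h^2/2)r-h^2 .$$

Otherwise $D(u)=-r$ for some unit vector $u$. Take a class whose set $Q$ contains $u$, and a point $\bar u=(1-\eta)u+\eta u'\in\mathcal U$ with $u'\in Q$. Convexity of $\sigma(\cdot,K')$ and (3) give
$$D(\bar u)\le(1-\eta)D(u)+\eta D(u')+h^2\le-(1-2\eta)r+h^2 .$$
In both cases the claim follows. □

## 3 Uniform rate of convergence under non-iid sampling

The upper bound is proved by chaining first over directions and then over $x$. For $\delta,h\in(0,1]$, put
$$\omega(\delta,h)=\min\{\delta,h\}^{p-1}\min\{\delta,h^2\}.$$

**Lemma 3.1.** *Let Assumption 2 hold. Let $\Phi_1(\xi),\Phi_2(\xi)$ be nonempty random compact convex sets with $\|\Phi_i\|\le\kappa$ and $\mathbb H(\Phi_1,\Phi_2)\le2\delta\kappa$, where $\mathbb E[\kappa^p]\le1$ and $\delta\le1$. Put $G(u)=\sigma(u,\Phi_1(\cdot))-\sigma(u,\Phi_2(\cdot))$. If $\mathcal U\subset\mathcal B$ and $|\mathcal U|\le M2^{dL}$ with $M\ge1$ and $L\in\mathbb N$, then*
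$$\Big\|\max_{u\in\mathcal U}|Z_N(G(u))|\Big\|_p\le C\Big(\frac M\beta\Big)^{1/p}\sum_{l=0}^L\big(2^{dl}\omega(\delta,2^{-l})\big)^{1/p}.$$

*Proof.* By homogeneity we may assume that $\mathcal U$ consists of unit vectors. For $u\in\mathcal U$ choose measurable maximizers $v_i(u,\xi)$ of $u^\top v$ over $\Phi_i(\xi)$, and set
$$v(u)=\mathbb E\big[\kappa^{p-1}\big(v_1(u,\xi)+v_2(u,\xi)\big)\big].$$
Then $(u,v(u))$ is a support pair of $\operatorname{conv}\{v(u'):u'\in\mathcal U\}\subseteq2\mathcal B$. Apply Lemma 2.1 to nested grids with diameters $h=2^{-l}$. This gives nested partitions of $\mathcal U$, with at most $C2^{dl}$ cells at level $l$.

In each cell choose elements $u_1,\dots,u_k$ that form a basis of its span and have maximal volume. By Cramer's rule, each $u$ in the cell equals $\sum_j\alpha_ju_j$ with $|\alpha_j|\le1$. Define
$$I_lG(u)=\sum_j\alpha_jG(u_j),\qquad r_l=G-I_lG.$$
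The operator $I_l$ reproduces functions that are linear on each cell.

Fix a cell of level $l$. For $u$ in it, let
$$D_i(u)=\sigma(u,\Phi_i)-u^\top v_i(u_1,\xi)=u^\top\big(v_i(u,\xi)-v_i(u_1,\xi)\big).$$
By (2),
$$0\le D_i(u)\le(u-u_1)^\top\big(v_i(u,\xi)-v_i(u_1,\xi)\big)\le2h\kappa,$$
$$\mathbb E\big[\kappa^{p-1}(D_1(u)+D_2(u))\big]=u^\top(v(u)-v(u_1))\le h^2 .$$
On the cell, $G$ and $D_1-D_2$ differ by a linear function, so $r_l=(D_1-D_2)-I_l(D_1-D_2)$. We also have $|r_l|\le2(m+1)\delta\kappa$. Hence
$$|r_l(u)|\le C\kappa\min\{\delta,h\},\qquad\mathbb E[\kappa^{p-1}|r_l(u)|]\le C\min\{\delta,h^2\},$$
and therefore
$$\mathbb E|r_l(u)|^p\le C\omega(\delta,2^{-l}).\tag{4}$$

Since $I_{l-1}G$ is linear on each cell of level $l$, we have $I_lG-I_{l-1}G=I_lr_{l-1}$. Thus
$$G=I_0G+\sum_{l=1}^LI_lr_{l-1}+r_L .$$
The maximum of $|Z_N(I_lr_{l-1}(u))|$ over $\mathcal U$ is at most $m$ times the maximum of $|Z_N(r_{l-1}(u_j))|$ over the at most $C2^{dl}$ basis points of level $l$. Bound the $p$th power of this maximum by the sum of the $p$th powers. By Assumption 2 and (4), its expectation is at most $C2^{dl}\omega(\delta,2^{-l})/\beta$.

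The term $I_0G$ is treated in the same way, using $\mathbb E|G(u)|^p\le(2\delta)^p$. For $r_L$, sum over all of $\mathcal U$ and use (4). Minkowski's inequality completes the proof. □

**Theorem 3.2.** *Let Assumptions 1 and 2 hold and let $0<\epsilon\le1/3$. If the parameters are not exceptional, then*
$$\mathbb E\big[(\Delta_N-\epsilon/2)_+^p\big]\le\frac{C\epsilon^p\Lambda(\epsilon)}\beta,\qquad\mathbb P\{\Delta_N\ge\epsilon\}\le\frac{C\Lambda(\epsilon)}\beta .$$
*For exceptional parameters, both bounds hold with an additional factor $\ln^{2p+2m}(1/\epsilon)$.*

*Proof.* Let $\tau=4^{-L}$ with $L\ge1$. For $0\le j\le2L$, choose $\mathcal X_j\subseteq\mathcal X$ with $|\mathcal X_j|\le C2^{\nu j}$ such that every $x\in\mathcal X$ has some $x'\in\mathcal X_j$ with $\|x-x'\|^\gamma\le2^{-j}$. Let $R_j$ be the largest Hausdorff error over $\mathcal X_j$, and put $R_{-1}=0$. Numbers $\eta_j\in(0,1/4]$ will be chosen below.

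For $x\in\mathcal X_j$, apply Lemma 2.2 to $K=\mathbb E[\Phi(x,\xi)]$ with $\eta=\eta_j$ and $h^2=\eta_j\tau$. We obtain a set $\mathcal U_x$ with at most $C\eta_j^{-2m}2^{dL}$ elements. Define $G_x$ as in Lemma 3.1 from $\Phi_1=\Phi(x,\cdot)$ and $\Phi_2=\Phi(x',\cdot)$, where $x'$ is a nearest point of $\mathcal X_{j-1}$. For $j=0$ take $\Phi_2=\{0\}$. Then
$$(1-2\eta_j)R_j\le R_{j-1}+W_j+\eta_j\tau,\qquad W_j:=\max_{x\in\mathcal X_j}\max_{u\in\mathcal U_x}|Z_N(G_x(u))|.\tag{5}$$
Lemma 3.1 with $\delta=2^{-j}$ yields
$$\|W_j\|_p\le C\beta^{-1/p}\eta_j^{-2m/p}\sum_{l=0}^L2^{e(j,l)/p},\tag{6}$$
where
$$e(j,l)=\nu j+dl-(p-1)\max\{j,l\}-\max\{j,2l\}.$$

We claim that, for non-exceptional parameters,
$$\Delta_N\le C_0\tau+W\quad\text{with}\quad\mathbb E[W^p]\le C\tau^p\Lambda(\tau)/\beta.\tag{7}$$

If $n=0$, then $\Delta_N=R_0$ and we take $\eta_0=1/4$. Here $e(0,l)=(d-p-1)l$. The sum in (6) is bounded if $d<p+1$, equals $L+1$ if $d=p+1$, and is at most $C\tau^{1-s/p}$ if $d>p+1$. This proves (7).

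Now let $n\ge1$. Assumption 1 gives $\Delta_N\le R_{2L}+\tau(2+|Z_N(\kappa)|)$. If $\sum_j\eta_j\le C$, iterating (5) gives
$$\Delta_N\le C_0\tau+\tau|Z_N(\kappa)|+C\sum_{j=0}^{2L}W_j .$$
The function $e$ is positively homogeneous. It is linear on each of the three triangles into which the lines $j=l$ and $j=2l$ cut $[0,2]\times[0,1]$. Its values at their vertices are
$$e(0,0)=2(s_1-p),\qquad e(2,1)=2(s_2-p),\qquad e(1,1)=2(s_3-p),$$
$$e(0,1)=e(1,1)-\nu,\qquad e(2,0)=e(2,1)-d .$$
For non-exceptional parameters, exactly one vertex attains the maximum $2(s-p)$. Let $(j^*,l^*)$ be $L$ times that vertex. On $[0,2L]\times[0,L]$ we then have
$$e(j,l)\le2L(s-p)-c\big(|j-j^*|+|l-l^*|\big).$$
With this $c$, choose $\eta_j=\frac14\,2^{-c|j-j^*|/(4m)}$. Then $\sum_j\eta_j\le C$, and (6) gives $\sum_j\|W_j\|_p\le C\beta^{-1/p}\tau^{1-s/p}$. This proves (7).

For exceptional parameters, take $\eta_j=1/(4L)$ and use $e\le2L(s-p)$. We obtain (7) with an additional factor $L^{2p+2m}$.

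Finally, take the smallest $L\ge1$ with $C_0\tau\le\epsilon/2$. This gives the first bound, and Markov's inequality gives the second. □

## 4 Lower bounds on the rate of convergence

The examples in this section bias the sample in a randomly chosen way. Any fixed function rarely detects the bias, but some value of the support function always does.

### 4.1 Averages over thin slabs

Take an even function in $C_c^\infty(-1,1)$ that equals $t^{2d}$ near $0$. Let $\phi$ be a positive multiple of its derivative of order $2d+2$, scaled so that $|\phi|\le1$. Then $\phi$ is even, $\hat\phi$ vanishes to order $2d+2$ at the origin, and
$$\int\phi(t)\,dt=\int t\phi(t)\,dt=0,\qquad\mu:=\int|t|\phi(t)\,dt>0.\tag{8}$$
For a function $g$ on $[1,2]^d\times\mathbb R$ and $y\in\mathbb R^d$, define
$$T_jg(y)=\int g(a,b)\,2^j\phi\big(2^j(b-a^\top y)\big)\,da\,db .$$
The next estimate is of the same type as the endpoint bounds for Fourier integral operators in [19]. In our setting it has a short proof.

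**Lemma 4.1.** *For every finite set $\mathcal J$ of integers,*
$$\Big\|\sum_{j\in\mathcal J}2^{j(d-1)/p}\,T_jg\Big\|_{L^p(\mathbb R^d)}\le C\|g\|_{L^p([1,2]^d\times\mathbb R)} .$$

*Proof.* For $0\le\operatorname{Re}z\le1$, let
$$T^z=\sum_{j\in\mathcal J}2^{jz(d-1)/2}T_j,\qquad k_z(t)=\sum_{j\in\mathcal J}2^{jz(d-1)/2}\,2^j\phi(2^jt).$$
Then
$$T^zg(y)=\int_{[1,2]^d}\big(k_z*g(a,\cdot)\big)(a^\top y)\,da.\tag{9}$$
The decay of $\hat\phi$ at zero and at infinity gives $|\hat k_z(r)|\le C|r|^{(d-1)\operatorname{Re}z/2}$.

Let $\operatorname{Re}z=1$. The transpose of $T^z$ sends $v$ to the function $\int v(y)k_z(b-a^\top y)\,dy$, whose Fourier transform in $b$ is $\hat k_z(r)\hat v(ra)$. By Plancherel's theorem and the substitution $w=ra$, its squared $L^2$ norm is at most
$$C\int_{[1,2]^d}\int_{\mathbb R}|r|^{d-1}|\hat v(ra)|^2\,dr\,da=C\int_{\mathbb R^d}|\hat v(w)|^2\int_{\{r:\,w/r\in[1,2]^d\}}\frac{dr}{|r|}\,dw .$$
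The inner integral is at most $\ln2$. Hence $T^z:L^2\to L^2$ has norm at most $C$.

Let $\operatorname{Re}z=0$. Then $|\hat k_z|\le C$ and $|k_z'(t)|\le Ct^{-2}$, so convolution with $k_z$ maps $L^\infty(\mathbb R)$ to $\mathrm{BMO}(\mathbb R)$ with norm at most $C$ [20]. If $y$ is uniform on a cube of side $r$ and $a\in[1,2]^d$, then $a^\top y$ has density at most $1/r$ on an interval of length at most $2dr$. Composition with $y\mapsto a^\top y$ is therefore bounded from $\mathrm{BMO}(\mathbb R)$ to $\mathrm{BMO}(\mathbb R^d)$, uniformly in $a$. By (9), $T^z:L^\infty\to\mathrm{BMO}$ has norm at most $C$.

We interpolate as in Fefferman and Stein [20]. Compose $T^z$ with any linearization of the sharp maximal function. The resulting analytic family is bounded on $L^\infty$ for $\operatorname{Re}z=0$ and on $L^2$ for $\operatorname{Re}z=1$. Stein's interpolation theorem gives $\|(T^{2/p}g)^\#\|_p\le C\|g\|_p$ for simple $g$. Since $\|v\|_p\le C\|v^\#\|_p$ for $v\in L^2$, the lemma follows by density. □

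### 4.2 Lower bound under the moment condition

We first construct the biases. Below, $\theta$ is an auxiliary random parameter, and $\mathbb E_\theta$ averages over it.

**Proposition 4.2.** *There is a constant $C_1\ge1$ such that for every $\epsilon\le\epsilon_0$ there are a law $P$, a mapping $\Phi$ satisfying Assumption 1 with $\kappa\equiv1$, functions $\psi_\theta$ on $\Xi$, and points $(x_\theta,u_\theta)\in\mathcal X\times\mathcal B$ with the following properties:*

*(i) $|\psi_\theta|\le1$ and $\int\psi_\theta\,dP=0$ for every $\theta$;*

*(ii) $\mathbb E_\theta\big|\int g\psi_\theta\,dP\big|^p\le C_1\Lambda(\epsilon)^{-1}\int|g|^p\,dP$ for every $g\in L^p(P)$;*

*(iii) $\int\sigma(u_\theta,\Phi(x_\theta,\cdot))\,\psi_\theta\,dP\ge6\epsilon$ for every $\theta$.*

*Proof.* We may scale $\Phi$ and $u_\theta$ by constants and replace $\epsilon$ by a comparable number. It therefore suffices to treat $\epsilon=h^2$ with $h=2^{-L}$, allowing $\kappa\le C$, $\|u_\theta\|\le C$, and $c\epsilon$ in (iii).

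For small $\delta$, choose $\asymp\delta^{-\nu}$ points $x_k\in\mathcal X$ at mutual distances at least $2\delta^{1/\gamma}$, and put $w_k^\delta(x)=(\delta-\|x-x_k\|^\gamma)_+$. At each $x$ at most one of these bumps is nonzero. The sum of any subfamily is thus its maximum, and is Hölder of order $\gamma$ with modulus one. For independent random signs $\zeta_k$, Bessel's inequality and $p\ge2$ give
$$\sum_k|\mathbb E[g\zeta_k]|^p\le\mathbb E|g|^p.\tag{10}$$

*Case 1: $\Lambda(\epsilon)=\epsilon^{-s_1}$.* Let $\xi$ be a random sign and $u$ a unit vector. Take $\Phi=\{\xi u\}$, $\psi_\theta=\epsilon\xi$ and $u_\theta=u$.

*Case 2: $\Lambda(\epsilon)=\epsilon^{-s_2}$.* Choose $\asymp\epsilon^{-d/2}$ unit vectors $u_l$ with pairwise inner products at most $1-2\epsilon$. Let $\xi=(\zeta_{kl})$ consist of $M\asymp\epsilon^{-s_2}$ independent random signs, and put
$$\Phi(x,\xi)=\operatorname{conv}\Big(\mathcal B\cup\Big\{\Big(1+\sum_k\tfrac{1+\zeta_{kl}}2\,w_k^\epsilon(x)\Big)u_l\Big\}_l\Big).$$
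Since $(1+\epsilon)(1-2\epsilon)\le1$, we have $\sigma(u_l,\Phi(x_k,\xi))=1+\epsilon(1+\zeta_{kl})/2$. Let $\theta=(k,l)$ be uniform, $\psi_\theta=\zeta_{kl}$ and $(x_\theta,u_\theta)=(x_k,u_l)$. The integral in (iii) equals $\epsilon/2$, and (ii) follows from (10).

In the remaining cases, $(a,b)$ is uniform on $[1,2]^d\times[-1,2d+1]$ and $y$ is uniform on $[0,1]^d$. We take $u_\theta=(-y,1)$ and write $t=b-a^\top y$. Given $a$ and $y$, the variable $t$ has constant density $1/(2m)$ on $[-1,1]$. Functions of $(a,b)$ are extended by zero.

*Case 3: $\Lambda(\epsilon)=\epsilon^{-s_3}$.* Suppose first that $n=0$. Take
$$\xi=(a,b),\qquad\Phi(\xi)=[-\xi,\xi],\qquad\text{so that}\quad\sigma(u_\theta,\Phi(\xi))=|t|.\tag{11}$$
Let $\theta=y$ and $\psi_\theta=\phi(t/h)$. By (8), property (i) holds and the integral in (iii) equals $\mu h^2/(2m)$. Moreover $\int g\psi_\theta\,dP=h\,T_Lg(y)/(2m)$. Lemma 4.1 with $\mathcal J=\{L\}$ bounds the left side of (ii) by $Ch^{p+d-1}\int|g|^p\,dP$, as required.

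If $n\ge1$, add $M\asymp h^{-\nu}$ independent random signs $\zeta_k$ to $\xi$. Let $\Phi(x,\xi)$ be the segment with endpoints
$$\pm\Big(a,\ b+\sum_k\tfrac{1-\zeta_k}2\,w_k^h(x)\Big).$$
Let $\theta=(k,y)$ be uniform, $x_\theta=x_k$ and $\psi_\theta=\zeta_k\phi(t/h)$. The function $|t+h|$ is affine on $[-h,h]$, so by (8) the integral in (iii) is
$$\frac1{4m}\int\big(|t|-|t+h|\big)\phi(t/h)\,dt=\frac{\mu h^2}{4m}.$$
Apply Lemma 4.1 to $g_k=\mathbb E[g\zeta_k\mid a,b]$, and use (10) conditionally on $(a,b)$. The left side of (ii) is at most
$$\frac{Ch^{p+d-1}}M\sum_k\mathbb E|g_k|^p\le Ch^{p-1+\nu+d}\,\mathbb E|g|^p=C\epsilon^{s_3}\,\mathbb E|g|^p .$$

*Case 4: $n=0$ and $d=p+1$.* Use (11) again, with $\theta=y$. Let $J$ be the largest integer with $4^J\le\epsilon^{-1/2}$, and put
$$\psi_\theta=\frac\epsilon J\sum_{j=1}^J4^j\phi(2^jt).$$
Then $|\psi_\theta|\le\sqrt\epsilon$, property (i) holds, and the integral in (iii) equals $\mu\epsilon/(2m)$. Also
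$$\int g\psi_\theta\,dP=\frac{\epsilon}{2mJ}\sum_{j=1}^J2^jT_jg(y).$$
Since $(d-1)/p=1$, Lemma 4.1 gives (ii) with the factor $C(\epsilon/J)^p\asymp1/\Lambda(\epsilon)$. □

**Theorem 4.3.** *For every $\epsilon\le\epsilon_0$ there are $P$ and $\Phi$, satisfying Assumption 1 with $\kappa\equiv1$, with the following property. Whenever*
$$\Lambda(\epsilon)\le\beta\le\frac{N^{p/2}}{2^{p+1}B_p},$$
*there are samples $\xi^1,\dots,\xi^N$ satisfying Assumption 2 with this $\beta$ and*
$$\mathbb P\{\Delta_N\ge\epsilon\}\ge\frac{c\,\Lambda(\epsilon)}\beta .$$

*Proof.* Take the objects of Proposition 4.2 and put $\lambda=\Lambda(\epsilon)/(2^pC_1\beta)\le1$. Independently of $\theta$, let $\chi$ equal $1$ or $-1$ with probability $\lambda/2$ each, and $0$ otherwise. Given $(\theta,\chi)$, draw the samples iid from $(1+\chi\psi_\theta)\,dP$. Each sample has law $P$ because $\mathbb E\chi=0$.

The conditional mean of $Z_N(g)$ is $\chi\int g\psi_\theta\,dP$, and the conditional density is at most $2$. The iid moment inequality and (ii) give
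$$\mathbb E|Z_N(g)|^p\le2^{p-1}\Big(\frac{2B_p}{N^{p/2}}+\frac{\lambda C_1}{\Lambda(\epsilon)}\Big)\mathbb E|g|^p\le\frac{\mathbb E|g|^p}\beta .$$

Now condition on $(\theta,\chi)$ with $\chi\ne0$, and let $g=\sigma(u_\theta,\Phi(x_\theta,\cdot))$. The variable $\chi Z_N(g)$ has mean at least $6\epsilon$ and variance at most $1/N$. We have $1/N\le\epsilon^2$ because $N^{p/2}\ge\Lambda(\epsilon)\ge\epsilon^{-p}$. By Chebyshev's inequality, $\chi Z_N(g)\ge\epsilon$ with conditional probability at least $3/4$. Hence $\mathbb P\{\Delta_N\ge\epsilon\}\ge3\lambda/4$. □

**Remark 4.4.** The mapping in Theorem 4.3 does not depend on $N$, so the theorem applies with $\epsilon$ fixed and $N\to\infty$, which is the regime of [1]. In the stated range, the factor $1/\beta(N)$ in (1) cannot be improved. For non-exceptional parameters, the best factor under Assumptions 1 and 2 is $L(\epsilon)\asymp\epsilon^p\Lambda(\epsilon)$. With $\beta=N^{p/2}/(2^{p+1}B_p)$, the worst-case sample size for a small failure probability $\rho$ therefore has order $(\Lambda(\epsilon)/\rho)^{2/p}$.

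### 4.3 Lower bounds under pairwise and three-wise independence

The samples in Theorem 4.3 are slightly correlated. For $p=2$ the correlation can be cancelled exactly. We use Krivine's device [21] of prescribing the correlations of Gaussian signs through an entrywise sine.

**Theorem 4.5.** *Let $p=2$ and $\epsilon\le\epsilon_0$. There are a law and a mapping, satisfying Assumption 1 with $\kappa\equiv1$, such that for every $N\ge\Lambda(\epsilon)$ some three-wise independent sample of size $N$ from this law satisfies*
$$\mathbb P\{\Delta_N\ge\epsilon\}\ge c\,\Lambda(\epsilon)/N .$$

*Proof.* Take the objects of Proposition 4.2, write $\Lambda=\Lambda(\epsilon)$, and let $\xi^1,\dots,\xi^N$ be iid with law $P$. Consider the Gram matrix $\Gamma_{ij}=\mathbb E_\theta[\psi_\theta(\xi^i)\psi_\theta(\xi^j)]$. We first show that
$$\mathbb E\|\Gamma\|\le CN/\Lambda.\tag{12}$$

In Case 1, $\|\Gamma\|\le CN\epsilon^2$. In Case 2, $\Gamma=SS^\top/M$ for an $N\times M$ matrix $S$ of independent random signs. The standard bound $\mathbb E\|S\|^2\le C(N+M)$ gives (12), since $M\asymp\Lambda\le N$.

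In Cases 3 and 4, regard $w_i:\theta\mapsto\psi_\theta(\xi^i)$ as an element of $L^2$, so that $\|\Gamma\|=\|\sum_iw_i\otimes w_i\|$. Property (ii) says that $\|\mathbb E[w_1\otimes w_1]\|\le C_1/\Lambda$. Also $\|w_i\|^2\le C\sqrt\epsilon$. In Case 3 this holds because $|b-a^\top y|\le h$ has probability at most $2h$ in $y$, and in Case 4 it follows from the bound on $|\psi_\theta|$. Rudelson's lemma [22] states that, for fixed vectors and independent random signs $\zeta_i$,
$$\mathbb E\Big\|\sum_{i=1}^N\zeta_i\,w_i\otimes w_i\Big\|\le C\sqrt{\ln(N+1)}\,\max_i\|w_i\|\,\Big\|\sum_{i=1}^Nw_i\otimes w_i\Big\|^{1/2}.$$
Symmetrization therefore gives
$$\mathbb E\|\Gamma\|\le C_1N/\Lambda+C\big(\sqrt\epsilon\,\ln(N+1)\,\mathbb E\|\Gamma\|\big)^{1/2}.$$
Since $\sqrt\epsilon\ln(N+1)\le\sqrt\epsilon\,(\ln(2N/\Lambda)+\ln\Lambda)\le CN/\Lambda$, inequality (12) follows.

Choose $R\ge1$ with $R\asymp N/\Lambda$ and $\mathbb P\{\|\Gamma\|>R\}\le1/4$. Given the $\xi^i$, we define two laws for a sign vector $\varsigma=(\varsigma_1,\dots,\varsigma_N)$.

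(A) Draw $\theta$ and a random sign $\chi$. Then draw the $\varsigma_i$ independently, with means $\chi\psi_\theta(\xi^i)$. For $i\ne j$ this gives $\mathbb E[\varsigma_i\varsigma_j]=\Gamma_{ij}$.

(B) Suppose that $\|\Gamma\|\le R$, and let $\Gamma_0$ be $\Gamma$ with its diagonal set to zero. Then $\|\Gamma_0\|\le R$. The $k$th entrywise power of $\Gamma_0$ is a principal submatrix of $\Gamma_0^{\otimes k}$, so its norm is at most $R^k$. The entrywise sine $\sin(\pi\Gamma_0/(4R))$ thus has norm at most $\sinh(\pi/4)<1$. Let $\varsigma$ be the signs of a centered Gaussian vector with covariance $I-\sin(\pi\Gamma_0/(4R))$. The arcsine formula gives $\mathbb E[\varsigma_i\varsigma_j]=-\Gamma_{ij}/(2R)$ for $i\ne j$.

If $\|\Gamma\|\le R$, use (A) with probability $\lambda=1/(2R+1)$ and (B) otherwise. If $\|\Gamma\|>R$, use independent random signs. Conditionally on the $\xi^i$, the law of $\varsigma$ is invariant under $\varsigma\mapsto-\varsigma$, and its pair correlations vanish. Any three of its coordinates are therefore independent random signs. It follows that the pairs $(\xi^i,\varsigma_i)$ are three-wise independent, each distributed as $\xi$ together with an independent random sign.

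Use these samples for the mapping $\tilde\Phi(x,(\xi,\pm1))=\frac{1\pm1}2\Phi(x,\xi)$. If (A) were always used, the pairs would be iid given $(\theta,\chi)$, and the mean of $\sigma(u_\theta,\tilde\Phi(x_\theta,\cdot))$ would be displaced by at least $3\epsilon$. Chebyshev's inequality would then give $\Delta_N\ge\epsilon$ with probability at least $3/4$. Removing the event $\|\Gamma\|>R$, we obtain $\mathbb P\{\Delta_N\ge\epsilon\}\ge\lambda(3/4-1/4)\ge c\Lambda/N$. □

**Corollary 4.6.** *Let $n=0$. Take the supremum of $\mathbb E\Delta_N$ over all random compact convex sets in $\mathbb R^m$ with $\mathbb E\|\Phi\|^2\le1$ and all pairwise independent samples. As $N\to\infty$, it has order*
$$N^{-1/2}\ \ (m=2,3),\qquad N^{-1/2}\ln N\ \ (m=4),\qquad N^{-2/m}\ \ (m\ge5).$$
*The same holds for three-wise independent samples, and for $\|\Delta_N\|_2$ in place of $\mathbb E\Delta_N$.*

*Proof.* Take $p=2$ and $\beta=N$, choose $\epsilon$ with $\Lambda(\epsilon)=N$, and apply Theorems 3.2 and 4.5. □

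For $m\ge5$ the worst case does not need a tailored construction. Let $U,V$ be independent and uniform on the torus $\mathbb R^m/\mathbb Z^m$, and let $\xi^j$ be the representative of $U+jV$ in $[-\frac12,\frac12)^m$. This is a classical stationary, pairwise independent sequence of uniform vectors (compare [23]).

**Theorem 4.7.** *Let $m\ge5$ and $\Phi(\xi)=[-\xi,\xi]$. For the sequence above and all sufficiently large $N$,*
$$\mathbb P\{\Delta_N\ge cN^{-2/m}\}\ge c .$$

*Proof.* Let $H=\lceil(8N)^{1/m}\rceil$. By Dirichlet's theorem there is a nonzero $k\in\mathbb Z^m$, depending on $V$, with $\max_l|k_l|\le H$ and $\operatorname{dist}(k^\top V,\mathbb Z)\le H^{-m}$. A fixed nonzero vector has the second property with probability $2H^{-m}$. Hence
$$\mathbb P\{\min_l|k_l|\le\tau H\}\le2m3^{m-1}(2\tau+1/H)\le1/2$$
for a small constant $\tau$ and large $N$. Condition on a value of $V$ for which $\min_l|k_l|>\tau H$.

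For uniform $\xi$, let $X=k^\top\xi/H$ and $g(\xi)=|X|$. The density $\varrho$ of $X$ is even, log-concave and supported in $[-m/2,m/2]$, so $\varrho(0)\ge1/m$. Its Fourier transform is bounded by $C(1+|r|)^{-5}$, so $\varrho$ has three continuous derivatives bounded by $C$. Three integrations by parts give
$$\hat g(k):=\mathbb E\big[g(\xi)e^{-2\pi\mathrm ik^\top\xi}\big]=2\int_0^\infty t\varrho(t)\cos(2\pi Ht)\,dt=-\frac{2\varrho(0)}{(2\pi H)^2}+O(H^{-3}).$$
Averaging over $U$ yields
$$\mathbb E\big[Z_N(g)\,e^{-2\pi\mathrm ik^\top U}\,\big|\,V\big]=\hat g(k)\cdot\frac1N\sum_{j=1}^Ne^{2\pi\mathrm ijk^\top V}.$$
Every term of the sum has argument in $[-\pi/4,\pi/4]$, so the right side has modulus at least $cH^{-2}$.

Since $g=\sigma(k/H,\Phi(\cdot))$ and $\|k/H\|\le\sqrt m$, we conclude that $\mathbb E\Delta_N\ge cN^{-2/m}$. Corollary 4.6 gives $\|\Delta_N\|_2\le CN^{-2/m}$, and the Paley–Zygmund inequality completes the proof. □

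## 5 SAA of stochastic optimization

We now transfer the bounds to problems with a convex recourse cost:
$$v^*=\min_{y\in[0,1]^d}\big\{f_0(y)+\mathbb E[F(y,\xi)]\big\}.\tag{13}$$
The first stage cost $f_0$ is continuous but need not be convex. Let $v_N$ be the optimal value of the SAA problem. In this section $\Lambda$ is taken with $n=0$ and $m=d+1$. It equals $\epsilon^{-p}$ for $d<p+1$, $\epsilon^{-p}\ln^p(1/\epsilon)$ for $d=p+1$, and $\epsilon^{-(p-1+d)/2}$ for $d>p+1$.

**Theorem 5.1.** *Consider integrands for which $F(\cdot,\xi)$ is convex, bounded in absolute value by $\kappa(\xi)$ and Lipschitz with modulus $\kappa(\xi)$, where $\mathbb E[\kappa^p]\le1$. Let $\epsilon\le\epsilon_0$.*

*(a) Under Assumption 2,*
$$\mathbb P\{|v_N-v^*|\ge\epsilon\}\le\mathbb P\Big\{\sup_y|Z_N(F(y,\cdot))|\ge\epsilon\Big\}\le C\Lambda(\epsilon)/\beta .$$

*(b) Let $d\ge p+1$. There is one problem (13), with $f_0$ concave quadratic and $F$ a multiple of the simple recourse cost $|b-a^\top y|$, such that for all $\epsilon,\beta,N$ as in Theorem 4.3 some samples satisfy Assumption 2 and*
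$$\mathbb P\{v_N\le v^*-\epsilon\}\ge c\Lambda(\epsilon)/\beta .$$

*Proof.* (a) Let $\Phi(\xi)$ be the set of $(v,w)\in\mathbb R^{d+1}$ of norm at most $(2+\sqrt d)\kappa(\xi)$ such that $v^\top y+w\le F(y,\xi)$ on $[0,1]^d$. At every point $F(\cdot,\xi)$ has a subgradient of norm at most $\kappa(\xi)$, so $F(y,\xi)=\sigma((y,1),\Phi(\xi))$. Rescale and apply Theorem 3.2.

(b) Take the rescaled segment (11) and the directions $u_y=(-y,1)/\sqrt{d+1}$, and put $F(y,\xi)=\sigma(u_y,\Phi(\xi))$. Since $b$ is uniform on an interval containing $a^\top y$, the function $\mathbb E[F(y,\xi)]$ is a convex quadratic. Let $f_0$ be its negative. Then $v^*=0$ and $v_N=\min_yZ_N(F(y,\cdot))$. In the proof of Theorem 4.3, the event $\chi=-1$ has probability $\lambda/2$. Given this event, $v_N\le-\epsilon$ with probability at least $3/4$. □

**Remark 5.2.** Part (b) needs a nonconvex $f_0$, by the following standard argument. Suppose that $f_0$ is convex, and extend $F$ to $\mathbb R^d$ as in (a). At a minimizer $y^*$ there is a selection $g(\xi)\in\partial F(y^*,\xi)$ with $f_0(y)+\mathbb E[g]^\top(y-y^*)\ge f_0(y^*)$ on the cube. The subgradient inequality gives
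$$|v_N-v^*|\le|Z_N(F(y^*,\cdot))|+\sqrt d\,\|Z_N(g)\|.$$
The failure probability for the optimal value is then at most $C/(\beta\epsilon^p)$ in every dimension.

## 6 Conclusions

Under a $p$th moment inequality for all scalar sample means, the worst-case failure probability of SAA for Hölder convex-valued mappings has order $\Lambda(\epsilon)/\beta$ in the range of Theorem 4.3, apart from a logarithmic gap for exceptional parameters. For a single random set, the iid moment inequality guarantees the iid rate $N^{-1/2}$ exactly when $m<p+2$. In particular, pairwise independence guarantees that rate up to dimension three and no further.

We have not determined the power of the logarithm for exceptional parameters. The exact rate under $k$-wise independence with $k\ge4$ also remains open, since Theorem 3.2 gives only an upper bound there.

## References

[1] J. Jiang, Z. Chen and X. Yang. Rates of convergence of sample average approximation under heavy tailed distributions. Preprint.

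[2] Z. Artstein and R. A. Vitale. A strong law of large numbers for random compact sets. *Ann. Probab.*, 3:879–882, 1975.

[3] A. Shapiro and H. Xu. Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. *J. Math. Anal. Appl.*, 325:1390–1399, 2007.

[4] L. Tian and J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.

[5] N. Etemadi. An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete*, 55:119–122, 1981.

[6] J. Zhang and L. Guan. Laws of large numbers for non-independent random variables on hyperspaces with respect to the Hausdorff metric. arXiv:2011.07199, 2020.

[7] W. Weil. An application of the central limit theorem for Banach-space-valued random variables to the theory of random sets. *Z. Wahrsch. Verw. Gebiete*, 60:203–208, 1982.

[8] H. Xu. Uniform exponential convergence of sample average random functions under general sampling with applications in stochastic programming. *J. Math. Anal. Appl.*, 368:692–710, 2010.

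[9] R. I. Oliveira and P. Thompson. Sample average approximation with heavier tails I. *Math. Program.*, 199:1–48, 2023.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] B. E. Hansen. Stochastic equicontinuity for unbounded dependent heterogeneous arrays. *Econometric Theory*, 12:347–359, 1996.

[12] F. A. Scholze and A. Steland. On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635, 2024.

[13] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[14] J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.*, 64:25–31, 1988.

[15] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 177:55–73, 1996.

[16] G. Marsaglia. Random numbers fall mainly in the planes. *Proc. Natl. Acad. Sci. USA*, 61:25–28, 1968.

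[17] F. Pillichshammer and M. Sonnleitner. A note on isotropic discrepancy and spectral test of lattice point sets. *J. Complexity*, 58, 2020.

[18] A. B. Owen and D. Rudolf. A strong law of large numbers for scrambled net integration. arXiv:2002.07859, 2020.

[19] A. Seeger, C. D. Sogge and E. M. Stein. Regularity properties of Fourier integral operators. *Ann. of Math.*, 134:231–251, 1991.

[20] C. Fefferman and E. M. Stein. $H^p$ spaces of several variables. *Acta Math.*, 129:137–193, 1972.

[21] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31:16–30, 1979.

[22] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164:60–72, 1999.

[23] A. Joffe. On a sequence of almost deterministic pairwise independent random variables. *Proc. Amer. Math. Soc.*, 29:381–382, 1971.
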